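\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Number of Multiplexing Phases in Covert Multi-Access Communication with Non-Covert Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete memoryless multi-access channel with $L$ binary-input covert users, $m$ of which have limited secret keys, and $J$ non-covert users whose messages are known to the warden. The single-letter rate region of this setup involves multiplexing several code phases. We prove that, in the worst case over channels, the region requires exactly $L+m+J$ phases. For two key-limited covert users and one non-covert user the answer is five, where six were known to suffice and the need for more than one had been observed numerically. For one user of each kind it is three, which corrects an earlier claim of two.

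We also construct channels on which every phase from the $(J+1)$-th to the $(L+m+J)$-th multiplies the best symmetric covert rate by an arbitrarily large factor. This happens at suitable non-covert rates and zero key rate for the $m$ key-limited users. A single non-covert user with binary input behaves differently. Three phases then retain a fraction $1/\sqrt5$ of all covert rates, and $\tau$ phases retain a fraction $1-\mathcal O(\log\tau/\tau)$, uniformly over the channel and $L$.
\end{abstract}

\section{Introduction}
Devices that must hide their transmissions often share a channel with ordinary traffic. Over $n$ uses of a typical noisy channel, only on the order of $\sqrt n$ bits can be hidden from a warden \cite{bash,bloch,wang}. When all users of a Multiple Access Channel (MAC) are covert, optimal rates are reached with input statistics that stay fixed over the block \cite{arumugam}.

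Bounhar, Sarkiss, and Wigger \cite{mixing,source,whisper} added non-covert users and gave a single-letter region for the message and key rates. Their scheme divides the block into phases with different input statistics, as is sometimes necessary on the classical MAC \cite{bierbaum}. For two covert users and one non-covert user, \cite{source} bounds the number of phases by six and shows numerically that a single phase can be suboptimal. This leaves open how many phases are needed, and how much can be lost by using fewer.

This paper answers both questions. With $L$ covert users, $m$ key constraints, and $J$ non-covert users, the worst-case number of phases is $L+m+J$. Hence the six phases of \cite{source} can be reduced to five and no further. In that setup we find channels with a quaternary non-covert input, indexed by $\epsilon\to0$, on which the best symmetric covert rates with $1,2,3,4,5$ phases have relative orders
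\[
\epsilon^{27},\qquad \epsilon^{9},\qquad \epsilon^{3},\qquad \epsilon,\qquad 1,
\]
at zero key rates and a non-covert rate close to capacity. On a second family, the fifth phase brings an unbounded gain at every fixed non-covert rate strictly between zero and capacity. The two-user version of this family shows that the time-sharing alphabet of size two in \cite[Theorem~2]{mixing} (arXiv version) must be replaced by one of size three.

Our results further show that, for a single non-covert user, the behavior changes between binary and ternary inputs. With a binary input, any fixed fraction below one of the covert rates is reached with a number of phases independent of the channel and of $L$. With a ternary input, $L$ phases do not guarantee any positive fraction, even with unlimited keys.

\section{Notation}
Logarithms are natural. We write $\mathbb D(P\|Q)$ for the Kullback-Leibler divergence, $\mathbf 1_u$ for the point mass at $u$, and pmf for probability mass function. Tuples of rates are set in boldface.

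\section{Problem Statement}
Fix $L,J\ge1$ and $0\le m\le L$, and put $d\triangleq L+m$. Covert user $\ell$ has input $X_\ell\in\{0,1\}$, where $0$ is the off-symbol, and shares its own key with the receiver. Only the keys of users $1,\dots,m$ are limited. The non-covert users have finite input alphabets and joint input $U=(U_1,\dots,U_J)\in\mathcal U$. A discrete memoryless channel produces $Y$ at the receiver and $Z$ at the warden.

The warden knows the non-covert messages. Let $\delta_n$ be the divergence between the laws of $Z^n$ with active and with silent covert users, averaged over these messages. Both $\delta_n$ and the error probabilities must vanish. Covert rates $r_\ell$ and key rates $k_\ell$ are normalized by $\sqrt{n\delta_n}$, and non-covert rates $R_j$ by $n$. The setup of \cite{source} is $L=m=2$, $J=1$.

Given $U=u$, let $\Gamma^Y_{0,u}$ be the law of $Y$ when all covert users send $0$, and $\Gamma^Y_{\ell,u}$ its law when only user $\ell$ sends $1$. Put $D_Y^{(\ell)}(u)\triangleq\mathbb D(\Gamma^Y_{\ell,u}\|\Gamma^Y_{0,u})$, define $D_Z^{(\ell)}(u)$ likewise, and assume both are finite. For $\rho\in\mathbb R_+^L$ let
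\begin{equation}\label{eq:q}
q(\rho,u)\triangleq\sum_z\frac{\big(\sum_\ell\rho_\ell[\Gamma^Z_{\ell,u}(z)-\Gamma^Z_{0,u}(z)]\big)^2}{\Gamma^Z_{0,u}(z)},
\qquad q(\rho,p)\triangleq\sum_up(u)q(\rho,u).
\end{equation}
For $L=2$, $q(\rho,u)$ is $(\rho_1+\rho_2)^2$ times the $\chi^2$-distance of \cite[Eq.~(31)]{whisper}. For a product pmf $p$ on $\mathcal U$ and $\mathcal J\subseteq\{1,\dots,J\}$, let $I_{\mathcal J}(p)\triangleq I(U_{\mathcal J};Y|U_{\mathcal J^c})$, computed with silent covert users. We write $I(p)$ when $\mathcal J$ is the full set.

\textit{\underline{Schedules:}} A \emph{phase} $(\lambda,p,\rho)$ consists of a duration $\lambda>0$, a product pmf $p$, and intensities $\rho\in\mathbb R_+^L$. A \emph{schedule} is a finite list of phases $(\lambda_t,p_t,\rho_t)$ of total duration one. Define
\begin{equation}
A_\ell\triangleq\sum_t\lambda_t\rho_{\ell,t}\,\mathbb E_{p_t}\big[D_Y^{(\ell)}\big],\qquad
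B_\ell\triangleq\sum_t\lambda_t\rho_{\ell,t}\,\mathbb E_{p_t}\big[D_Z^{(\ell)}-D_Y^{(\ell)}\big],\qquad
Q\triangleq\sum_t\lambda_tq(\rho_t,p_t).
\end{equation}
The schedule \emph{supports} $\mathbf R$ if $\sum_{j\in\mathcal J}R_j\le\sum_t\lambda_tI_{\mathcal J}(p_t)$ for all $\mathcal J$. Let $\mathcal R_\tau$ be the set of non-negative tuples $(\mathbf r,\mathbf k,\mathbf R)$ for which some schedule with at most $\tau$ phases supports $\mathbf R$ and satisfies
\begin{equation}\label{eq:region}
Q\le2,\qquad r_\ell=\beta_\ell A_\ell\quad(\ell\le L),\qquad k_\ell\ge\beta_\ell B_\ell\quad(\ell\le m)
\end{equation}
for some $\beta\in[0,1]^L$. Put $\mathcal R\triangleq\bigcup_\tau\mathcal R_\tau$.

The region of \cite[Theorem~2]{source} is $\mathcal R_6$, with the factor $\sqrt{2/Q}$ absorbed into the intensities. Achievability for any number of phases is \cite[Theorem~1]{whisper}, and further users are treated in \cite[Section~IV]{whisper}. Our theorems concern the sets $\mathcal R_\tau$, and their proofs do not use these coding theorems.

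\textit{\underline{Performance measure:}} Call a schedule \emph{admissible} for $\mathbf R$ if it supports $\mathbf R$, has $Q\le2$, and has $B_\ell\le0$ for all $\ell\le m$. By \eqref{eq:region}, the best symmetric covert rate in $\mathcal R_\tau$ at $\mathbf k=\mathbf 0$ is
\begin{equation}
r^*_\tau(\mathbf R)\triangleq\sup\Big\{\min_\ell A_\ell:\ \text{admissible schedules with at most $\tau$ phases}\Big\}.
\end{equation}

\section{Channel Constructions, Main Results, and Examples}

\subsection{Basic Construction}\label{sec:basic}
Our channels have outputs $Y=(Y_0,Y_1,\dots,Y_L)$ and $Z=(Z_1,\dots,Z_L)$, whose components are independent given the inputs. The component $Y_0$ depends only on $U$. The components $Y_\ell$ and $Z_\ell$ are binary and depend only on $(X_\ell,U)$. The next lemma lets us prescribe their parameters.

\begin{lemma}\label{lem:real}
Let $\chi_\ell(u)$, $y_\ell(u)$, $z_\ell(u)$ be positive numbers. For every sufficiently small $\gamma>0$, the components $Y_\ell,Z_\ell$ can be chosen with positive transition probabilities so that
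\[
q(\rho,u)=\sum_\ell\rho_\ell^2\chi_\ell(u),\qquad D_Y^{(\ell)}(u)=\gamma y_\ell(u),\qquad D_Z^{(\ell)}(u)=\gamma z_\ell(u),
\]
and so that $Y_\ell$ is uniform whenever $X_\ell=0$.
\end{lemma}
\begin{IEEEproof}
Fix $\ell$ and $u$. For $X_\ell=1$, give $Y_\ell$ a Bernoulli law at divergence $\gamma y_\ell(u)<\log2$ from the uniform law. Let $Z_\ell$ be Bernoulli with parameter $\zeta$ for $X_\ell=0$, and with parameter $\zeta+\sqrt{\chi_\ell(u)\zeta(1-\zeta)}$ for $X_\ell=1$. For small $\zeta>0$ these laws are well defined and have $\chi^2$-distance $\chi_\ell(u)$. Their divergence is positive, continuous in $\zeta$, and tends to $0$ with $\zeta$. It therefore takes every sufficiently small positive value. The cross terms in \eqref{eq:q} vanish because the centered likelihood ratios of $Z_1,\dots,Z_L$ are independent.
\end{IEEEproof}

On these channels only $Y_0$ contributes to $I_{\mathcal J}(p)$. Since $q$ has no cross terms, the factors $\beta_\ell$ can be absorbed into the intensities, so the local randomness used in \cite{whisper} is not needed.

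The \emph{basic channel} has $J=1$, $m=L$, and a parameter $\epsilon\in(0,1/2]$. Its non-covert letters are $\mathsf a_1,\mathsf b_1,\dots,\mathsf a_L,\mathsf b_L$. If $L=1$, we add a third letter $\mathsf a_2$. With probability $1/2$ the output $Y_0$ equals the index of the input letter, and otherwise it is a uniform index. Thus $C\triangleq\max_pI(p)$ is positive and independent of $\epsilon$. Lemma~\ref{lem:real} is applied with
\[
\begin{array}{l|ccc}
 & \chi_\ell(u)&y_\ell(u)&z_\ell(u)\\\hline
u=\mathsf a_\ell&1&1&1+\epsilon\\
u=\mathsf b_\ell&\epsilon^{-2}&2&1\\
\text{other }u&\epsilon^{-4}&1&1
\end{array}
\]
User $\ell$ obtains a high rate on $\mathsf a_\ell$ at the price of a small key deficit. It can cancel this deficit on $\mathsf b_\ell$, but only at a much lower intensity.

\subsection{Multi-Scale Construction}\label{sec:multi}
The \emph{multi-scale channel} is defined for all $L,m,J$, and its input alphabets do not grow with $L$. For $\epsilon\in(0,1/2]$ put
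\[
e_0\triangleq0,\qquad e_i\triangleq3^{i-1}\quad(1\le i\le d),\qquad v_i\triangleq\epsilon^{4(e_d-e_i)}\quad(0\le i\le d).
\]
Then $v_0<\dots<v_d=1$ and $v_0/v_i=\epsilon^{4e_i}$.

\textit{\underline{Non-covert inputs:}} The first non-covert user has letters $+,-,\mathsf a,\mathsf b$, where $\mathsf b$ is omitted if $m=0$. If $J\ge2$, the other non-covert users have letters $+,-$, and all $J$ users have an additional idle letter. The channel depends on $U$ only through the \emph{effective letter} $\sigma$. This is the letter of the non-idle user when there is exactly one, and $\sigma=*$ otherwise.

\textit{\underline{Non-covert output:}} Choose an integer $N$ with $4^{-N}\le v_0$. Define pmfs on $\{0,\dots,N\}$ by
\[
P_0(\nu)=8^{-\nu}/4,\qquad P_1(\nu)=2^{-\nu}/4,\qquad 1\le\nu\le N,
\]
with the remaining mass on $0$. Let $C\triangleq\mathbb D(P_1\|P_0)$. Pinsker's inequality gives $C\ge2(3/32)^2>1/60$. The term $\nu=0$ of the divergence is negative, so $C<\frac14\sum_{\nu\ge1}2^{-\nu}\nu\log4=\log2$.

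Let $Y_0=(G,V)$, with $G\in\{+,-\}$ and $V$ independent given $\sigma$. If $\sigma\in\{+,-\}$, then $G$ is the output of a binary symmetric channel of capacity $C$ with input $\sigma$. Otherwise $G$ is uniform. If $\sigma\in\{\mathsf a,\mathsf b\}$, then $V\sim P_1$. Otherwise $V\sim P_0$.

\textit{\underline{Covert outputs:}} We single out $d$ pairs of a covert user and an effective letter, called \emph{tasks}. For $\ell\le m$, task $\ell$ is the \emph{key task} $(\ell,\mathsf b)$. For $\ell\le L$, task $m+\ell$ is the \emph{message task} $(\ell,\mathsf a)$. With $\mu_i\triangleq v_0^{3/4}v_i^{1/4}$ and $\kappa\triangleq\epsilon^{e_d}$, apply Lemma~\ref{lem:real} with
\[
\begin{array}{l|ccc}
 & \chi_\ell(\sigma)&y_\ell(\sigma)&z_\ell(\sigma)\\\hline
(\ell,\sigma)\text{ is key task }i&1/v_i&2\kappa/\mu_i&\kappa/\mu_i\\
(\ell,\sigma)\text{ is message task }i&1/v_i&1/\mu_i&(1+\kappa)/\mu_i\\
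\text{other }(\ell,\sigma)&1&\kappa&\kappa
\end{array}
\]
We study this channel at the rates $\mathbf R_\epsilon$ given by
\begin{equation}\label{eq:point}
R_j=C/J-\Delta\quad(1\le j\le J),\qquad\Delta\triangleq5(d+3)v_0^{3/2}.
\end{equation}

Sending $\mathsf a$ or $\mathsf b$ with frequency $v\ge v_0$ will be seen to cost the non-covert users a rate of order $v^{3/2}$. Because this exponent lies strictly between $1$ and $2$, task $i$ is served efficiently only at frequencies of order $v_i$. Each task therefore needs a phase of its own.

\subsection{Main Results}
\begin{theorem}\label{th:upper}
For every channel, $\mathcal R=\mathcal R_{L+m+J}$.
\end{theorem}

\begin{theorem}\label{th:basic}
Consider the basic channel and fix any $R\in(0,C)$. As $\epsilon\to0$,
\[
r^*_{2L+1}(R)=\Theta(\gamma),\qquad r^*_\tau(R)=\Theta(\gamma\sqrt\epsilon)\quad\text{for }L+1\le\tau\le2L,
\]
with constants that depend only on $L$ and $R$.
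\end{theorem}

\begin{theorem}\label{th:multi}
Consider the multi-scale channel with $\epsilon$ sufficiently small. No schedule with fewer than $J$ phases supports $\mathbf R_\epsilon$, and
\[
r^*_{J+s}(\mathbf R_\epsilon)=\Theta\big(\gamma\,\epsilon^{e_{d-s}}\big),\qquad s=0,1,\dots,d,
\]
with constants that depend only on $L$ and $J$. In particular, the number $L+m+J$ in Theorem~\ref{th:upper} cannot be reduced for any $L,m,J$.
\end{theorem}

The next theorem limits the losses that are possible with small alphabets.

\begin{theorem}\label{th:binary}
Consider any channel with $J=1$, let $C=\max_pI(p)$, and let $(\mathbf r,\mathbf k,R)\in\mathcal R$. Then $(c\mathbf r,c\mathbf k,R)\in\mathcal R_\tau$ in each of the following cases:
\begin{itemize}
\item[a)] $R<C$, $\tau=|\mathcal U|+1$, and $c=\sqrt{1-R/C}$;
\item[b)] $|\mathcal U|=2$, $\tau=3$, and $c=1/\sqrt5$;
\item[c)] $|\mathcal U|=2$, $\tau\ge\tau_0$, and $c=1-c_0\log\tau/\tau$, where $c_0$ and $\tau_0$ are absolute constants.
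\end{itemize}
\end{theorem}

Finally, the losses in Theorems~\ref{th:basic} and~\ref{th:multi} are not tied to a particular coding scheme.

\begin{proposition}\label{prop:codes}
Fix a basic or multi-scale channel. Consider codes with deterministic encoders, rates $(\mathbf r,\mathbf k,\mathbf R)$, vanishing error probabilities, $\delta_n\to0$, and $n\delta_n\to\infty$. Suppose that the $n$ channel uses can be divided into $\tau$ classes, within each of which the marginal laws of the non-covert input differ by $o(1)$, uniformly. Then $(\mathbf r,\mathbf k,\mathbf R)\in\mathcal R_\tau$.
\end{proposition}

All five statements are proved in Section~\ref{sec:proofs}.

\subsection{Examples}
The table gives the order of $r^*_\tau(\mathbf R_\epsilon)/\gamma$ on the multi-scale channel with $J=1$.
\[
\begin{array}{l|c|cccccc}
 &|\mathcal U|&\tau=1&2&3&4&5&6\\\hline
L=m=2&4&\epsilon^{27}&\epsilon^9&\epsilon^3&\epsilon&1&1\\
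L=m=1&4&\epsilon^3&\epsilon&1&1&1&1\\
L=3,\ m=0&3&\epsilon^9&\epsilon^3&\epsilon&1&1&1
\end{array}
\]
The first row is the setup of \cite{source}. The third row illustrates that ternary inputs admit no analogue of Theorem~\ref{th:binary}b) or c). Indeed, for $m=0$ and every $L$, the ratio $r^*_L/r^*_{L+1}$ has order $\epsilon$.

The second row is the setup of \cite{mixing}. Theorem~2 of that paper uses two phases, so its region is contained in $\mathcal R_2$. Our channels satisfy its assumptions, since all transition probabilities and all divergences $D_Y^{(1)}(u),D_Z^{(1)}(u)$ are positive. The basic channel with $L=1$ already contradicts the two-phase statement, with a ternary non-covert input and at any fixed $R\in(0,C)$.

For $L\ge2$, the basic channel has the smallest possible non-covert alphabet. If $|\mathcal U|<2L$, Theorem~\ref{th:binary}a) shows that $2L$ phases lose only a bounded factor at any fixed $R/C<1$.

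\section{Proofs of the Main Results}\label{sec:proofs}
Three operations on phases leave every $A_\ell$ and $B_\ell$ unchanged.
\begin{itemize}
\item \emph{Splitting} replaces $(\lambda,\sum_ic_ip_i,\rho)$, for a convex combination of pmfs, by the phases $(c_i\lambda,p_i,\rho)$. It preserves $Q$.
\item \emph{Merging} combines phases with the same pmf, adding their durations and taking the duration-weighted mean of their intensities. It preserves the supported rates and, by convexity, does not increase $Q$.
\item \emph{Stretching by $c$} multiplies all durations by $c$ and divides all intensities by $c$. It divides $Q$ by $c$.
\end{itemize}
Also, multiplying all intensities by $c$ multiplies $A_\ell$ and $B_\ell$ by $c$, and $Q$ by $c^2$.

\subsection{Proof of Theorem~\ref{th:upper}}
We use Carath\'eodory's elimination argument, and save one constraint through a first-order optimality condition. Optimality conditions have been used for other cardinality bounds in \cite{gohari}.

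Take a schedule with $\tau>d+J$ phases that supports $\mathbf R$. It suffices to remove one phase while preserving $(A_1,\dots,A_L,B_1,\dots,B_m)$, still supporting $\mathbf R$, and not increasing $Q$.

Each function $\mathcal J\mapsto I_{\mathcal J}(p_t)$ is non-decreasing, submodular, and zero on the empty set \cite{tse}. For such functions $f$, the polytope $\{\mathbf R\ge0:\sum_{j\in\mathcal J}R_j\le f(\mathcal J)\ \forall\mathcal J\}$ of a sum is the Minkowski sum of the individual polytopes \cite[Ch.~44]{schrijver}. Hence $\mathbf R=\sum_t\lambda_t\mathbf R_t$, where $\mathbf R_t$ is supported by $p_t$ alone. For $J=1$ this is immediate.

Let $w_t\in\mathbb R^d$ be the contribution of phase $t$ to $(A_1,\dots,A_L,B_1,\dots,B_m)$, and let $Q_t$ be its contribution to $Q$. Choose $s\in\mathbb R_+^\tau$ to minimize $\sum_ts_t^2Q_t$ subject to $\sum_ts_tw_t=\sum_tw_t$. The minimum exists because the image of a polyhedron under $s\mapsto(s_t\sqrt{Q_t})_t$ is closed. After replacing $\rho_t$ by $s_t\rho_t$, we may assume that $s=(1,\dots,1)$ is a minimizer. This point is interior to the orthant, so for all $x\in\mathbb R^\tau$,
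\begin{equation}\label{eq:first}
\sum_tx_tw_t=0\quad\Longrightarrow\quad\sum_tx_tQ_t=0.
\end{equation}

Since $\tau>d+J$, some $x\ne0$ satisfies $\sum_tx_tw_t=0$ and $\sum_tx_t\lambda_t\mathbf R_t=0$. Choose its sign so that $\sum_tx_t\lambda_t\le0$. Then $x$ has a negative entry, and we normalize it to $\min_tx_t=-1$. Replace each $\lambda_t$ by $(1+x_t)\lambda_t$. At least one phase disappears. The sums $\sum_tw_t$ and $\sum_t\lambda_t\mathbf R_t$ are preserved, and by \eqref{eq:first} so is $Q$.

The new total duration $\Lambda$ is at most one. If $\Lambda>0$, stretch by $1/\Lambda$, which does not increase $Q$ and still supports $\mathbf R$. If $\Lambda=0$, all preserved quantities are zero and one phase with $\rho=0$ suffices. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:basic}}
\textit{\underline{Achievability:}} Use a capacity-achieving pmf and $\rho=0$ for a duration $R/C$. Divide the remaining time equally among the other phases.

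With $2L+1$ phases, each covert user $\ell$ is the only active one in two phases. It has intensity $1$ under $\mathbf 1_{\mathsf a_\ell}$ and intensity $\epsilon$ under $\mathbf 1_{\mathsf b_\ell}$. Then $Q\le1$, $B_\ell=0$, and $A_\ell\ge\gamma(1-R/C)/(2L)$.

With $L+1$ phases, user $\ell$ has one phase, with pmf $(1-\epsilon)\mathbf 1_{\mathsf a_\ell}+\epsilon\mathbf 1_{\mathsf b_\ell}$ and intensity $\sqrt\epsilon$. Then $Q\le2$, $B_\ell\le0$, and $A_\ell\ge\gamma\sqrt\epsilon(1-R/C)/L$.

\textit{\underline{Converse:}} Take an admissible schedule and put $\bar\chi_{\ell,t}\triangleq\mathbb E_{p_t}[\chi_\ell]\ge1$. By $Q\le2$ and the Cauchy-Schwarz inequality, for every $c>0$,
\begin{equation}\label{eq:cs}
\sum_{t:\,\bar\chi_{\ell,t}\ge c}\lambda_t\rho_{\ell,t}\le\sqrt{2/c}.
\end{equation}
Since $y_\ell\le2$, the choice $c=1$ gives $A_\ell\le2\sqrt2\gamma$ for any number of phases.

We have $I(p)=0$ when $p$ is concentrated on a pair $\{\mathsf a_\ell,\mathsf b_\ell\}$. By continuity there is $\eta\in(0,1/2)$, independent of $\epsilon$, such that $I(p)<R$ whenever some pair has probability at least $1-\eta$. Let $\epsilon$ be so small that $1/(4\epsilon)<\eta\epsilon^{-4}$. Say that phase $t$ has
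\[
\text{type }\mathsf a_\ell\ \text{ if }\ \bar\chi_{\ell,t}\le\frac1{4\epsilon},\qquad
\text{type }\mathsf b_\ell\ \text{ if }\ \frac1{4\epsilon}<\bar\chi_{\ell,t}\le\eta\epsilon^{-4}.
\]
In either case $p_t(\{\mathsf a_\ell,\mathsf b_\ell\})\ge1-\eta$. So each phase has at most one type, and since $R$ is supported, some phase has none. With at most $2L$ phases, one of the $2L$ types is therefore missing.

If type $\mathsf a_\ell$ is missing, \eqref{eq:cs} gives $A_\ell\le2\gamma\sqrt{8\epsilon}$.

Suppose that type $\mathsf b_\ell$ is missing. Let $S$ and $S'$ be the sums of $\lambda_t\rho_{\ell,t}$ over the phases of type $\mathsf a_\ell$ and over all other phases, respectively. By \eqref{eq:cs}, $S'\le\sqrt{2/\eta}\,\epsilon^2$. A phase of type $\mathsf a_\ell$ has $1-p_t(\mathsf a_\ell)\le\epsilon^2\bar\chi_{\ell,t}\le\epsilon/4$, and thus
\[
\mathbb E_{p_t}[z_\ell-y_\ell]=\epsilon p_t(\mathsf a_\ell)-p_t(\mathsf b_\ell)\ge\epsilon/2.
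\]
In every phase this expectation is at least $-1$. Hence $0\ge B_\ell/\gamma\ge\epsilon S/2-S'$. It follows that $S=\mathcal O(\epsilon)$ and $A_\ell\le2\gamma(S+S')=\mathcal O(\gamma\epsilon)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:multi}}
Define $h(v)\triangleq\mathbb D\big((1-v)P_0+vP_1\,\|\,P_0\big)$.

\begin{lemma}\label{lem:h}
We have $h(v)\le5v^{3/2}$ on $[0,1]$, and $h(v)\ge v^{3/2}/150$ on $[v_0,1]$.
\end{lemma}
\begin{IEEEproof}
With $f(x)\triangleq(1+x)\log(1+x)-x$,
\[
h(v)=\sum_{\nu=0}^NP_0(\nu)\,f\Big(v\Big[\frac{P_1(\nu)}{P_0(\nu)}-1\Big]\Big).
\]
We have $0\le f(x)\le x^2$. On $x\ge0$, the function $f$ is increasing and $f(x)\le x\log(1+x)\le4x^{5/4}$.

Let $v>0$. The term $\nu=0$ is at most $v^2$. For $\nu\ge1$ put $y=4^\nu v$. Then $P_0(\nu)=\frac14(v/y)^{3/2}$, and the argument of $f$ lies in $[3y/4,y]$. The term is thus at most $v^{3/2}\min\{y^{1/2}/4,\,y^{-1/4}\}$. Summing the geometric series over $y\le1$ and over $y>1$ gives
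\[
h(v)\le v^{3/2}\Big(1+\frac12+\frac1{1-2^{-1/2}}\Big)\le5v^{3/2}.
\]
If $v\ge v_0\ge4^{-N}$, some $\nu\in\{1,\dots,N\}$ has $1\le y\le4$. Its term is at least $v^{3/2}f(3/4)/32>v^{3/2}/150$.
\end{IEEEproof}

Let $\pi$ be the law of $\sigma$ under $p$. Let $P^*$ be the product of the uniform law of $G$ and of $P_0$. The law of $Y_0$ given $\sigma$ has divergence $C$ from $P^*$ if $\sigma\ne*$, and equals $P^*$ if $\sigma=*$. By data processing,
\begin{equation}\label{eq:sum}
I(p)=C(1-\pi(*))-\mathbb D(P_{Y_0}\|P^*)\le C-C\pi(*)-h\big(\pi(\mathsf a)+\pi(\mathsf b)\big),
\end{equation}
with equality if $\pi(+)=\pi(-)$.

If task $i$ is the pair $(\ell,\sigma)$, define $F_i\triangleq\mu_i^{-1}\sum_t\lambda_t\rho_{\ell,t}\pi_t(\sigma)$. Since all $\chi_\ell\ge1$, we have $\sum_t\lambda_t\rho_{\ell,t}\le\sqrt Q$. The table in Section~\ref{sec:multi} then gives
\begin{align}
F_{m+\ell}\le A_\ell/\gamma&\le F_{m+\ell}+\kappa\big(2\max_iF_i+\sqrt Q\big),&&\ell\le L,\label{eq:AF}\\
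B_\ell&=\gamma\kappa(F_{m+\ell}-F_\ell),&&\ell\le m.\label{eq:BF}
\end{align}
Fix $s\in\{0,\dots,d\}$ and put $\xi\triangleq\epsilon^{e_{d-s}}$, so that $\kappa\le\xi\le1$.

\textit{\underline{Achievability:}} We use the following $J+s$ phases. In each of them a single non-covert user is non-idle, and it divides any unassigned probability equally between $+$ and $-$.
\begin{enumerate}
\item Each task $i>d-s$ has a phase of duration $\lambda_i=(v_0/v_i)^{3/2}=\epsilon^{6e_i}$. The first non-covert user sends the letter of the task with probability $v_i$. Only the covert user of the task is active, with intensity $c_i\xi/\sqrt{\lambda_i}$, where $c_i=1$ for key tasks and $c_i=1/2$ for message tasks. This phase adds $c_i\xi$ to $F_i$, nothing to the other tasks, and at most $2$ to $Q$.
\item One phase has duration $\lambda_0=1/J-\sum_{i>d-s}\lambda_i$, which is at least $1/(2J)$ for small $\epsilon$. The first non-covert user sends each of $\mathsf a$ and (if present) $\mathsf b$ with probability $v_0$. All covert users have intensity $1/\lambda_0$. This phase adds $v_0/\mu_i=\epsilon^{e_i}$ to every $F_i$, and at most $3L/\lambda_0\le6LJ$ to $Q$.
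\item Each non-covert user $j\ge2$ has a phase of duration $1/J$ with $\rho=0$.
\end{enumerate}
Users $j\ge2$ obtain rate $C/J$. By \eqref{eq:sum} and Lemma~\ref{lem:h}, the first non-covert user obtains at least $C/J-5(s+2^{3/2})v_0^{3/2}$. So $\mathbf R_\epsilon$ is supported.

Every key task has $F_\ell\ge\xi$. If $m+\ell>d-s$, then $e_{m+\ell}\ge e_{d-s}+1$, so $F_{m+\ell}=\xi/2+\epsilon^{e_{m+\ell}}$ lies in $[\xi/2,\xi]$. Otherwise $F_{m+\ell}=\epsilon^{e_{m+\ell}}\ge\xi$, and for $\ell\le m$ this is at most $\epsilon^{e_\ell}=F_\ell$. In both cases \eqref{eq:AF} and \eqref{eq:BF} give $A_\ell\ge\gamma\xi/2$, and $B_\ell\le0$ for $\ell\le m$. Dividing all intensities by $\sqrt{d+3LJ}$ makes $Q\le2$ and proves the lower bound.

\textit{\underline{Converse:}} Take an admissible schedule with at most $J+s$ phases. By \eqref{eq:point} and \eqref{eq:sum},
\begin{equation}\label{eq:budget}
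\sum_t\lambda_t\Big[C\pi_t(*)+h\big(\pi_t(\mathsf a)+\pi_t(\mathsf b)\big)\Big]\le J\Delta.
\end{equation}

\emph{Step 1: each phase serves one scale.} Let $w_t\triangleq\max\{v_0,\pi_t(\mathsf a)+\pi_t(\mathsf b)\}$, and define $x_t\ge0$ by $v_0/w_t=\epsilon^{4x_t}$. With $c\triangleq750J(d+3)$,
\begin{equation}\label{eq:dur}
\lambda_t\le c\,(v_0/w_t)^{3/2}=c\,\epsilon^{6x_t}.
\end{equation}
This is trivial if $w_t=v_0$, and otherwise follows from \eqref{eq:budget} and Lemma~\ref{lem:h}.

Let task $i$ be $(\ell,\sigma)$. From $Q\le2$ we get $\lambda_t\rho_{\ell,t}^2\max\{1,\pi_t(\sigma)/v_i\}\le2$. Using $\pi_t(\sigma)\le w_t$ and \eqref{eq:dur}, the contribution of phase $t$ to $F_i$ satisfies
\begin{align}
\frac{\lambda_t\rho_{\ell,t}\pi_t(\sigma)}{\mu_i}
&\le\frac{\sqrt{2\lambda_t}}{\mu_i}\min\big\{w_t,\sqrt{w_tv_i}\big\}\nonumber\\
&\le\sqrt{2c}\,\min\big\{(w_t/v_i)^{1/4},(v_i/w_t)^{1/4}\big\}
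=\sqrt{2c}\;\epsilon^{|x_t-e_i|}.\label{eq:peak}
\end{align}
In particular, every $F_i$ is $\mathcal O(1)$.

\emph{Step 2: at least $J$ phases are long.} Call a phase \emph{long} if $\lambda_t\ge1/(4J(J+d))$, and \emph{short} otherwise. The short phases have total duration at most $1/(4J)$, which proves the claim for $J=1$.

Let $J\ge2$. Since $I_{\{j\}}(p_t)\le I(p_t)\le C$, the short phases contribute at most $C/(4J)$ to the bound on $R_j$. For small $\epsilon$, each user $j$ therefore has a long phase in which $H(U_j)\ge I_{\{j\}}(p_t)\ge C/(2J)>1/(120J)$. In that phase it is non-idle with probability at least some $c'>0$ that depends only on $J$. If two users had the same such phase, independence would give $\pi_t(*)\ge(c')^2$. This contradicts \eqref{eq:budget} for small $\epsilon$, because $\Delta\to0$. The argument used only that $\mathbf R_\epsilon$ is supported, so it also proves the first assertion of the theorem.

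\emph{Step 3: some task is poorly served.} We claim that $F_i=\mathcal O(\xi)$ for some $i$. For $s=d$ this follows from Step~1, so let $s<d$. The $s+1$ open intervals of radius $e_{d-s}$ centered at $e_{d-s},\dots,e_d$ are disjoint, because $e_{i+1}-e_i=2e_i$ for $i\ge1$. By Step~2 there are at most $s$ short phases. Hence some $i\ge d-s$ satisfies $|x_t-e_i|\ge e_{d-s}$ for all short phases $t$. By \eqref{eq:peak}, these phases contribute $\mathcal O(\xi)$ to $F_i$. For a long phase, \eqref{eq:dur} gives $\epsilon^{-x_t}=\mathcal O(1)$, so its contribution is $\mathcal O(\epsilon^{e_i-x_t})=\mathcal O(\epsilon^{e_i})=\mathcal O(\xi)$. This proves the claim.

Let $\ell$ be the covert user of task $i$. If $i$ is a key task, then $B_\ell\le0$ and \eqref{eq:BF} give $F_{m+\ell}\le F_i$. So $F_{m+\ell}=\mathcal O(\xi)$ for either kind of task, and \eqref{eq:AF} gives $A_\ell=\mathcal O(\gamma\xi)$. \hfill$\blacksquare$

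\subsection{Proof of Theorem~\ref{th:binary}}
Take a schedule for $(\mathbf r,\mathbf k,R)$. It suffices to find one with at most $\tau$ phases that supports $R$, has the same $A_\ell$ and $B_\ell$, and has $Q$ larger by at most a factor $1/c^2$. We then multiply its intensities by $c$.

\textit{\underline{Part a):}} Split every phase into point masses and merge, which leaves at most $|\mathcal U|$ phases. Stretch by $1-R/C$. Fill the remaining duration $R/C$ with a capacity-achieving pmf and $\rho=0$.

\textit{\underline{Preliminaries for binary inputs:}} If $C=0$, then $R=0$, and splitting and merging give two phases without loss. So let $C>0$ and let $p^*$ achieve capacity. Fix a letter $u$, identify a pmf $p$ with $x=p(u)$, and put $x^*=p^*(u)\in(0,1)$. The function $g(x)\triangleq1-I(x)/C$ satisfies $g(0)=g(1)=1$ and $g(x^*)=g'(x^*)=0$. If $W,W'$ are the laws of $Y$ under $u$ and under the other letter, with silent covert users, then
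\[
g''(x)=\frac1C\sum_y\frac{(W(y)-W'(y))^2}{xW(y)+(1-x)W'(y)}>0.
\]
Thus $xg''(x)$ is non-decreasing and $(1-x)g''(x)$ is non-increasing. Taylor's formula yields
\[
1=\int_0^{x^*}\!xg''(x)\,dx\le(x^*)^2g''(x^*),\qquad
1=\int_{x^*}^1(1-x)g''(x)\,dx\le(1-x^*)^2g''(x^*).
\]
For $p=(1-\theta)p^*+\theta\mathbf 1_u$ with $\theta\in[0,1]$, we have $x-x^*=\theta(1-x^*)$. On $[x^*,x]$ we have $g''\ge x^*g''(x^*)/x$. Together with the convexity of $g$, this gives
\begin{equation}\label{eq:g}
\theta\ \ge\ g(x)\ \ge\ \frac{\theta^2}{2x}\cdot\frac{x^*(1-x^*)^2}{\min\{x^*,1-x^*\}^2}\ \ge\ \frac{\theta^2}{4x}.
\end{equation}
Taking $\theta=1$ shows that $2x^*\ge(1-x^*)^2$, so $x^*>1/4$. By symmetry, $x^*<3/4$. (The sharp range $[1/e,1-1/e]$ is known \cite{majani}, but we do not need it.)

\textit{\underline{Part b):}} Every pmf other than $p^*$ and the two point masses equals $(1-\theta)p^*+\theta\mathbf 1_u$ for some letter $u$ and some $0<\theta<1$. Writing $g=g(x)$, replace each such phase $(\lambda,p,\rho)$ by
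\[
\Big(\lambda g,\ \mathbf 1_u,\ \frac\theta g\rho\Big)\qquad\text{and}\qquad\Big(\lambda(1-g),\ p^*,\ \frac{1-\theta}{1-g}\rho\Big).
\]
This preserves the duration and all $A_\ell,B_\ell$. It also preserves the non-covert rate, because $(1-g)C=I(p)$. By \eqref{eq:g}, the two new phases contribute to $Q$ the amount
\[
\lambda\frac{\theta^2}gq(\rho,u)+\lambda\frac{(1-\theta)^2}{1-g}q(\rho,p^*)
\le4\lambda x\,q(\rho,u)+\lambda(1-\theta)q(\rho,p^*)\le5\lambda q(\rho,p).
\]
Only three pmfs remain, and merging finishes the proof.

\textit{\underline{Part c):}} All constants in this part are absolute. Let $\eta\in(0,1/8)$ and $\bar g\triangleq\sum_t\lambda_tg(x_t)$. Any schedule whose mean value of $g$ is at most $\bar g$ supports $R$. If $\bar g=0$, all pmfs equal $p^*$ and we merge, so assume $\bar g>0$. For $|x-x^*|\le\eta$, the two monotonicity properties of $g''$ and the bounds $1/4<x^*<3/4$ give
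\begin{equation}\label{eq:local}
g(x)=(1+\mathcal O(\eta))\,\tfrac12g''(x^*)(x-x^*)^2,\qquad q(\rho,x)=(1+\mathcal O(\eta))\,q(\rho,x^*).
\end{equation}

We first remove the intermediate scales. Let $\mathcal T$ be the set of phases with $g(x_t)>\bar g/\eta^2$ and $|x_t-x^*|<\eta$. By Markov's inequality their total duration is at most $\eta^2$. For $t\in\mathcal T$, put $\theta_t=|x_t-x^*|/\eta$ and replace phase $t$ by
\[
\big(\lambda_t\theta_t^2,\ x^*\pm\eta,\ \rho_t/\theta_t\big),
\]
using the sign of $x_t-x^*$. By \eqref{eq:local}, its contributions to $Q$ and to the mean of $g$ change by factors $1+\mathcal O(\eta)$. Next add the single phase
\[
\Big(\eta,\ x^*,\ \eta^{-1}\sum_{t\in\mathcal T}\lambda_t(1-\theta_t)\rho_t\Big).
\]
This restores all $A_\ell,B_\ell$, since $x_t=(1-\theta_t)x^*+\theta_t(x^*\pm\eta)$. By convexity of the quadratic form $q$, the added phase contributes at most $\eta\sum_{t\in\mathcal T}\lambda_tq(\rho_t,x^*)=\mathcal O(\eta)Q$ to $Q$. The total duration now lies in $[1,1+\eta]$, and we stretch it back to one. By \eqref{eq:g}, every phase now has $g\le\bar g/\eta^2$ or $g\ge\eta^2/4$.

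Next we quantize. Cover each of the intervals $[\eta\bar g,\min\{1,\bar g/\eta^2\}]$ and $[\eta^2/4,1]$ by a geometric grid of ratio at most $1+\eta$ that includes its endpoints, and add the value $0$. Take all pmfs at which $g$ has a grid value. There are $\mathcal O(\eta^{-1}\log\eta^{-1})$ of them. Split each phase whose pmf is not among them between its two neighboring grid pmfs. This replaces $g(x_t)$ by values at most $\max\{\eta\bar g,(1+\eta)g(x_t)\}$. The mean of $g$ is now at most $(1+c_1\eta)\bar g$ for an absolute constant $c_1$.

Finally, stretch by $1/(1+c_1\eta)$, fill the remaining time with $p^*$ and $\rho=0$, and merge. The result supports $R$ and has $\mathcal O(\eta^{-1}\log\eta^{-1})$ phases. Altogether $Q$ has grown by at most a factor $1+\mathcal O(\eta)$. Choosing $\eta$ as a sufficiently large constant multiple of $\log\tau/\tau$ proves the claim. \hfill$\blacksquare$

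\subsection{Proof of Proposition~\ref{prop:codes}}
We follow the converse of \cite[Section~V]{source} and keep track of the classes. Let $p_i$ be the law of $U$ at time $i$, and let $\alpha_{\ell,i}$ be the probability that the active covert user $\ell$ sends $1$ at time $i$. Given the non-covert messages, $Z_1^n,\dots,Z_L^n$ are independent. So $\delta_n=\sum_\ell\delta_{n,\ell}$, where $\delta_{n,\ell}$ is the average divergence for $Z^n_\ell$.

A divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality then forces $\max_{\ell,i}\alpha_{\ell,i}\to0$, and a Taylor expansion gives
\[
\delta_n\ge\big(\tfrac12-o(1)\big)\sum_{\ell,i}\alpha_{\ell,i}^2\,\mathbb E_{p_i}[\chi_\ell].
\]
Let $\mathsf M_\ell$ and $\mathsf K_\ell$ be the numbers of messages and keys of user $\ell$. Fano's inequality and the deterministic encoding give, respectively,
\begin{align*}
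(1-o(1))\log\mathsf M_\ell-\log2&\le I(X_\ell^n;Y_\ell^n|U^n)\le\sum_i\alpha_{\ell,i}\,\mathbb E_{p_i}\big[D_Y^{(\ell)}\big],\\
\log(\mathsf M_\ell\mathsf K_\ell)&\ge I(X_\ell^n;Z_\ell^n|U^n)=\sum_i\alpha_{\ell,i}\,\mathbb E_{p_i}\big[D_Z^{(\ell)}\big]-\delta_{n,\ell}.
\end{align*}
The ordinary MAC converse \cite{cover}, applied with silent covert users, gives $\sum_{j\in\mathcal J}R_j\le\frac1n\sum_iI_{\mathcal J}(p_i)+o(1)$.

View time $i$ as a phase of duration $1/n$ with intensities $\rho_{\ell,i}=\alpha_{\ell,i}\sqrt{n/\delta_n}$. Then $Q\le2+o(1)$, and $\frac1n\sum_i\rho_{\ell,i}^2$ is bounded since $\chi_\ell\ge1$. Replacing each $p_i$ by one representative of its class therefore changes $A_\ell$, $B_\ell$, $Q$, and the mean informations by $o(1)$. Merge each class into one phase, and pass to a subsequence on which all $\lambda_t$, $p_t$, and $\sqrt{\lambda_t}\rho_t$ converge. Phases with $\lambda_t\to0$ have $\lambda_t\rho_t\to0$ and can be dropped.

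The limit is a schedule with at most $\tau$ phases that supports $\mathbf R$ and has $Q\le2$ and $r_\ell\le A_\ell$. For $\ell\le m$ it also has $r_\ell+k_\ell\ge A_\ell+B_\ell$. Choose $\beta_\ell\in[0,1]$ with $r_\ell=\beta_\ell A_\ell$. Since $A_\ell+B_\ell\ge0$, we obtain $k_\ell\ge\beta_\ell(A_\ell+B_\ell)-r_\ell=\beta_\ell B_\ell$, which is \eqref{eq:region}. \hfill$\blacksquare$

\section{Summary and Discussion}
In the worst case, the region of the mixed covert and non-covert MAC needs one phase for each message and one for each limited key. One phase fewer can cost an arbitrarily large factor in covert rate. Our examples concern ratios of rates, and their absolute covert rates are small because $\gamma$ is small. With a single binary non-covert user, the relative loss vanishes uniformly as the number of phases grows.

For one non-covert user, the count $L+m+1$ is already attained with four input letters, and with three if $m=0$ or $L=1$. We have not determined the exact count for binary inputs, or for ternary inputs in the remaining cases.

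\begin{thebibliography}{99}
\bibitem{bash} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, pp.~1921--1930, 2013.
\bibitem{bloch} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, pp.~2334--2354, 2016.
\bibitem{wang} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3493--3503, 2016.
\bibitem{arumugam} K.~S.~K. Arumugam and M.~R. Bloch, ``Covert communication over a $K$-user multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7020--7044, 2019.
\bibitem{mixing} A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Mixing a covert and a non-covert user,'' arXiv:2305.06268, 2023.
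\bibitem{source} A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Covert multi-access communication with a non-covert user,'' arXiv:2404.14056, 2024.
\bibitem{whisper} A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Whispering secrets in a crowd: Leveraging non-covert users for covert communications,'' arXiv:2408.12962, 2024.
\bibitem{bierbaum} M.~Bierbaum and H.-M. Wallmeier, ``A note on the capacity region of the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~4, p.~484, 1979.
\bibitem{gohari} A.~A. Gohari and V.~Anantharam, ``Evaluation of Marton's inner bound for the general broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp.~608--619, 2012.
\bibitem{tse} D.~N.~C. Tse and S.~V. Hanly, ``Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp.~2796--2815, 1998.
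\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{majani} E.~E. Majani and H.~Rumsey, ``Two results on binary-input discrete memoryless channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1991.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
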